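\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}

\title{One-pass streaming algorithms for constraint satisfaction\\ at every memory exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The approximation ratio of an asymptotically exact streaming algorithm tends to one as the stream grows. We ask, more generally, for the best limit that a given amount of memory allows. We characterize this limit for estimating the optimum of any maximum constraint satisfaction problem with a finite alphabet and finitely many constraint types, in one pass over a worst-case insertion-only stream. The answer is a staircase. There are numbers $\alpha_1\le\alpha_2\le\cdots$, defined by counting sub-instances, such that $O(n^{1-1/t}\log^2 n)$ bits after $n$ constraints attain the ratio $\alpha_t$ in the limit, while $o(n^{1-1/(t+1)})$ bits cannot exceed it. No bound on the degrees is needed, and the same thresholds govern ordinary one-pass algorithms on finite streams. Thus the only exponents below one at which additional memory improves the ratio are $1/2,2/3,3/4,\ldots$. Each of them does so for some problem with real payoffs. We prove a corresponding theorem for the matching size of bipartite graphs of bounded degree.
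\end{abstract}

\section{Introduction}
A one-pass streaming algorithm reads a long sequence of items and has room for only a small summary of them. Heinrich, Munteanu and Sohler \cite{HMS} asked when such an algorithm can become more accurate by reading more, without statistical assumptions on the data. They call it \emph{asymptotically exact} if it uses polylogarithmic memory and its approximation ratio tends to one on infinite streams. They obtained positive and negative results for frequency moments, clustering and regression, and they proposed graph problems as a next target.

For graph problems the answer is often negative. For instance, no algorithm with sublinear memory estimates the maximum cut with a ratio better than $1/2$ \cite{KK}. The question behind the definition then becomes quantitative. If the memory may grow like $n^\beta$, to which value can the ratio be made to converge? One might expect a curve that rises continuously with $\beta$ and whose shape depends on the problem. We show that for every maximum constraint satisfaction problem the curve is a step function. The possible locations of the steps do not depend on the problem, and a single sampling method is optimal on all of them.

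\paragraph*{Our model}
The input is an infinite sequence of constraints in a worst-case order, fixed before the algorithm tosses its coins. The variables in the first $n$ constraints have names of $O(\log n)$ bits. We write $\opt^{(n)}$ for the optimum of these constraints. The memory of an algorithm is the worst-case number of bits that it keeps between two items. We do not restrict the computation that turns these bits into an estimate.

\begin{definition}
A one-pass algorithm with estimates $Z^{(1)},Z^{(2)},\ldots$ has \emph{limit ratio} $\alpha$ if for every infinite stream, with probability at least $2/3$,
\[
\alpha\le\liminf_{n\to\infty}\frac{Z^{(n)}}{\opt^{(n)}}\le\limsup_{n\to\infty}\frac{Z^{(n)}}{\opt^{(n)}}\le 1 .
\]
\end{definition}

Asymptotic exactness is the case of limit ratio one and polylogarithmic memory. We also treat the ordinary setting, in which a bound $n$ on the length is given. There, an algorithm has \emph{ratio} $\alpha$ if its final estimate lies in $[\alpha\opt,\opt]$ with probability at least $2/3$.

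\paragraph*{Our results}
Our main subject is the following family of problems. Fix a finite alphabet $\Sigma$, an arity $r$, and a finite set $\Gamma$ of functions $g:\Sigma^r\to[0,1]$, none of them identically zero.

\begin{problem}[\emph{constraint satisfaction}]
Each item of the stream is a constraint $g(v_1,\ldots,v_r)$, where $g\in\Gamma$ and the $v_i$ are distinct variables. Constraints may be repeated. Estimate the maximum total payoff over all assignments of values from $\Sigma$ to the variables.
\end{problem}

This includes maximum cut, maximum directed cut and maximum $r$-satisfiability. Earlier work describes the two ends of the memory range, in terms of the number $N$ of variables. At the lower end, Chou, Golovnev and Velusamy \cite{CGV} found the best ratios with $o(\sqrt N)$ bits for Boolean constraints of arity two. Chou, Golovnev, Sudan and Velusamy \cite{CGSV} did so for all predicates, for the restricted class of sketching algorithms. At the upper end, let $\alpha_{\rm LP}$ be the integrality ratio of the basic linear program of a family of predicates. Fei, Minzer and Wang \cite{FMW} proved that ratio $\alpha_{\rm LP}+\eps$ requires $\Omega(N)$ bits; see also \cite{STV}. Azarmehr, Behnezhad and Ferrante \cite{ABF} attained $\alpha_{\rm LP}-\eps$ with $N^{1-\Omega_\eps(1)}$ bits. The range in between matters. For directed cuts the best ratio with $o(\sqrt N)$ bits is $4/9$ \cite{CGV}, whereas $\sqrt N\log^{O(1)}N$ bits give more than $0.48$ \cite{SSSV}.

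We characterize the whole range of exponents. A \emph{source} of a set of constraints is a member that shares no variable with an earlier member. Call two streams $t$-equivalent if they contain equally many copies of every connected configuration with at most $t$ sources. Let $\alpha_t$ be the infimum of the ratio between the optima of two $t$-equivalent streams. We prove that for every $0\le\beta<1$
\[
\text{the best limit ratio with } O(n^\beta\log^2 n)\text{ bits is exactly }\alpha_{\lfloor 1/(1-\beta)\rfloor}
\]
(Theorems \ref{th:limitUpper} and \ref{th:limitLower}). In the ordinary setting, ratio $\alpha_t-\eps$ is possible with $O(n^{1-1/t}\log n)$ bits, and ratio $\alpha_t+\eps$ requires $\Omega(n^{1-1/(t+1)})$ bits (Theorems \ref{th:upper} and \ref{th:lower}). The same exponents hold in terms of $N$. For example, $N^{0.66}$ bits give no better ratio for directed cuts than $\sqrt N\log^{O(1)}N$ bits, up to an arbitrarily small loss, on streams of polynomial length.

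We also show that every step $\alpha_t<\alpha_{t+1}$ occurs for some $\Gamma$ with real payoffs, and that one family of three predicates has infinitely many steps. As a special case we obtain a criterion for the existence of an asymptotically exact algorithm. The thresholds are characterized by an extremal problem; we do not give a method for evaluating them numerically.

The algorithm samples about $n^{1-1/t}$ constraints and follows each of them forward in time. It sees a configuration when all of its sources were sampled. Sampling of this kind goes back to \cite{AMS,JG}. There are two obstacles to proving it optimal. A variable may occur very often, and a chain of constraints running forward in time may be very long. We remove both by transformations that nearly preserve the value and that treat each constraint using only the constraints \emph{after} it. This restriction is essential, since information about the past costs additional sources and changes the exponent.

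For the lower bound we write the difference of two equivalent instances as a sum of parity problems. Each of them is hard by a sequential version of the hidden hypermatching argument of \cite{GKKRW,VY}. A small stock of spare components, which is restored after each use, then lets us exchange all copies of one instance for copies of the other. Parity problems on the edges of a subgraph were used by Kallaugher, Kapralov and Price \cite{KKP} for subgraph counting, and spare components appear in the cycle counting bound of Assadi and N \cite{AN}.

\begin{problem}[\emph{matching size}]
The stream consists of the edges of a simple bipartite graph whose degrees are at most a constant $d$. Estimate the size of a maximum matching.
\end{problem}

Lower bounds for matching size at particular ratios were derived from hidden matching problems in \cite{EHLMO,BS}. We show that for each fixed $d$ this problem obeys the same staircase law, with its own thresholds (Theorem \ref{th:matching}).

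Section \ref{sec:prelim} fixes notation and defines the thresholds. Section \ref{sec:csp} contains the algorithm and the lower bound for finite streams. Section \ref{sec:infinite} passes to infinite streams and to matchings. Section \ref{sec:steps} examines which steps occur, and Section \ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}
We write $[n]=\{1,\ldots,n\}$ and take logarithms to base two. Hidden constants may depend on $\Gamma$, on $t$ and on the accuracy.

An \emph{instance} $I$ is a finite sequence of constraints. Its length is $|I|$, its optimum is $\opt(I)$, and its value is $\val(I)=\opt(I)/|I|$. A random assignment shows that $\val(I)\ge\rho$ for a constant $\rho>0$. A \emph{sub-instance} is a subsequence, identified with its set of positions. One constraint changes the optimum by at most one, so
\begin{equation}\label{eq:lipschitz}
I\subseteq I'\ \text{ and }\ |I|\ge(1-\eta)|I'|\quad\Longrightarrow\quad|\val(I)-\val(I')|\le\eta .
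\end{equation}
The \emph{degree} of a variable is the number of constraints containing it, and the degree of an instance is the largest degree of a variable. Two constraints are \emph{neighbors} if they share a variable. This defines connectedness and components. Disjoint unions are always taken on disjoint sets of variables.

Two instances are \emph{isomorphic} if one arises from the other by renaming variables and reordering constraints without changing the order of any two neighbors. A \emph{pattern} is an isomorphism class of nonempty connected instances. We write $\#_P(I)$ for the number of sub-instances of $I$ in the class $P$. A \emph{source} of an instance is a constraint with no earlier neighbor in that instance. No two sources are neighbors. Every constraint can be reached from a source by \emph{forward steps}, that is, by moving to later neighbors.

\begin{definition}\label{def:alpha}
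For $t\ge1$, write $I\equiv_tJ$ if $\#_P(I)=\#_P(J)$ for all patterns $P$ with at most $t$ sources. Put
\[
\alpha_t=\inf\left\{\frac{\opt(J)}{\opt(I)}\;:\;I\equiv_tJ,\ |I|>0\right\}.
\]
\end{definition}
Equivalent instances have the same length, and $\rho\le\alpha_1\le\alpha_2\le\cdots\le1$.

In a \emph{timed instance} every constraint carries a time from a finite ordered set, and neighbors have different times. Sorting by time turns it into an instance. \emph{Timed patterns} are defined by isomorphisms that preserve the times. For timed instances we write $I\cong_tJ$ if they contain equally many copies of each timed pattern with at most $t$ sources. This implies $I\equiv_tJ$.

For a function $\varphi$ on instances with values in an abelian group, M\"obius inversion states that
\begin{equation}\label{eq:moebius}
\varphi(I)=\sum_{F\subseteq I}\nabla\varphi(F),\qquad\text{where}\quad\nabla\varphi(F)=\sum_{A\subseteq F}(-1)^{|F\setminus A|}\varphi(A).
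\end{equation}
If $\varphi$ is additive over disjoint unions, as $\opt$ is, then $\nabla\varphi(F)=0$ unless $F$ is nonempty and connected.

The lower bound uses one classical inequality. Let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat f(S)=\E_x f(x)\chi_S(x)$.
\begin{theorem}[\cite{KKL}]\label{th:KKL}
If $f:\{0,1\}^Q\to\{-1,0,1\}$ is nonzero on a fraction $a$ of the cube, then for all $0\le\theta\le1$ we have $\sum_S\theta^{|S|}\hat f(S)^2\le a^{2/(1+\theta)}$.
\end{theorem}

\section{Constraint satisfaction}\label{sec:csp}
In this section a bound $n$ on the length of the stream is given. We first prove the following theorem.

\begin{theorem}\label{th:upper}
For every $t\ge1$ and $\eps>0$ there is a one-pass algorithm with $O(n^{1-1/t}\log n)$ bits whose estimate lies in $[(\alpha_t-\eps)\opt,\opt]$ with probability at least $4/5$.
\end{theorem}

Definition \ref{def:alpha} refers to exact counts of patterns of all sizes. Sampling gives approximate counts of small patterns, and only if the degree is bounded. The next two subsections close this gap.

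\subsection{Reducing the degree}
Trevisan \cite{Trevisan} reduces degrees by splitting each variable into a number of copies proportional to its degree and sending each occurrence to a random copy. We cannot use the degree, because it depends on the past. We use the number of remaining occurrences instead. We round it so coarsely that almost all occurrences of a typical variable get the same number of copies.

The parameters are integers $B,H,d$, where $B$ is a power of two. First replace each constraint of $I$ by $B$ consecutive copies, which gives $m=B|I|$ constraints. Draw one offset $a\in[H]$ uniformly. For $j\ge1$ let $\ell(j)$ be the largest integer that is at most $\log j$ and congruent to $a$ modulo $H$, or zero if this integer is negative. Then $2^{\ell(j)}\le j<2^{\ell(j)+H}$.

Give every occurrence of a variable an independent uniform \emph{label} of $\lceil\log(Bn)\rceil$ bits. The $j$th occurrence of $v$, counted from the end of the stream, has \emph{rank} $j$. Its \emph{prefix} $u$ consists of the first $\ell(j)$ bits of its label. The occurrence is \emph{crowded} if at least $d$ later occurrences of $v$ have labels starting with $u$. A crowded occurrence is replaced by a variable used nowhere else. Any other occurrence is replaced by the variable $(v,u)$. Call the resulting instance $R$.

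\begin{lemma}\label{lem:degree}
The instance $R$ has degree at most $d$ and satisfies $\val(R)\ge\val(I)$. For every $\eta>0$ there are $B,H,d$, independent of $I$, such that $\val(R)\le\val(I)+\eta$ with probability at least $9/10$.
\end{lemma}
\begin{proof}
The first occurrence that is replaced by $(v,u)$ is not crowded, so fewer than $d$ others follow. Giving all copies of $v$ its value in an optimal assignment shows $\val(R)\ge\val(I)$.

Let $D_v\ge B$ be the degree of $v$ after the duplication. Call $v$ \emph{good} if $2^{\ell(D_v)}\le D_v/B$. If $v$ is not good, an integer in $(\log D_v-\log B,\log D_v]$ is congruent to $a$. This has probability at most $(\log B)/H$. Define a second instance $R'$ from the same labels. Every occurrence of a good $v$ is replaced by $(v,u)$, where $u$ consists of the first $\ell(D_v)$ bits of its label. The other variables are not split.

Fix $a$. There are at most $\sum_vD_v/B=rm/B$ possible variables in $R'$. Under a fixed assignment to them, the payoffs of the $m$ constraints are independent. Their expected sum is the expected payoff when each original variable independently takes the value of a random one of its copies. It is therefore at most $m\val(I)$. Hoeffding's bound on the expected maximum over the at most $|\Sigma|^{rm/B}$ assignments gives
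\[
\E\val(R')\le\val(I)+\sqrt{r\ln|\Sigma|/(2B)} .
\]
We have $\ell(j)=\ell(D_v)$ for $2^{\ell(D_v)}\le j\le D_v$. So $R$ and $R'$ agree on an occurrence of a good $v$ unless it is crowded or among the last $D_v/B$. An occurrence of rank $j$ is crowded with probability at most $j2^{-\ell(j)}/d\le2^H/d$. Consequently
\[
\E\val(R)\le\E\val(R')+r\left(\frac{\log B}{H}+\frac1B+\frac{2^H}{d}\right).
\]
Choose $B$, then $H$, then $d$, so that $\E[\val(R)-\val(I)]\le\eta/10$. This difference is nonnegative, and Markov's inequality finishes the proof.
\end{proof}

The ranks are unknown until the stream ends, so $R$ cannot be generated as a stream. We can nevertheless sample from it.

\begin{lemma}\label{lem:sample}
Fix $B,H,d,k,t$ and $\delta>0$. In one pass over $I$, with $O(n^{1-1/t}\log n)$ bits, one can compute numbers $\tilde\#_P$ such that with probability at least $9/10$ we have $|\tilde\#_P-\#_P(R)|\le\delta m$ for all patterns $P$ with at most $k$ constraints and at most $t$ sources.
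\end{lemma}
\begin{proof}
We duplicate the constraints and draw the labels on arrival. A \emph{record of depth $0$} for a constraint $e$ stores $e$, its position and its labels. A \emph{record of depth $i\ge1$} stores in addition, for each variable $v$ of $e$,
\begin{itemize}
\item the number of later occurrences of $v$, and
\item records of depth $i-1$ for the $d$ later constraints containing $v$ whose labels at $v$ have the longest common prefix with that of $e$, or for all of them if there are fewer. Ties favor earlier constraints.
\end{itemize}
A constraint can enter such a list only at the moment of its arrival. Hence a record that is opened when $e$ arrives can be maintained in one pass. A record of depth $k$ takes $O(\log n)$ bits.

At the end, a record of positive depth determines the ranks and prefixes of the occurrences in $e$, and whether they are crowded. It therefore determines the image of $e$ in $R$. Moreover, all later neighbors of this image are on its lists. By induction, a record of depth $k$ reveals every constraint of $R$ within $k-1$ forward steps of $e$.

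Use reservoir sampling to keep a uniform sample of $\kappa=\lceil C(Bn)^{1-1/t}\rceil$ constraints, each with a record of depth $k$. Here $C\ge2t$ is a constant. If $m\le\kappa$ we know all of $R$. Otherwise any $j$ given constraints are all sampled with probability $p_j=\prod_{i<j}\frac{\kappa-i}{m-i}$. For $j\le t$ we have $p_j\ge(\kappa/2m)^t\ge(C/2)^t/m$.

Let $P$ have $j\le t$ sources. The records reveal every copy of $P$ in $R$ whose sources were all sampled. Let $\tilde\#_P$ be the number of these copies divided by $p_j$. Given $R$, its expectation is $\#_P(R)$. Since $p_{2j}\le p_j^2$, disjoint copies have nonpositive covariance. As $R$ has bounded degree, there are $O(m)$ pairs of intersecting copies, and each contributes at most $1/p_j$ to the variance. So the variance is $O(m^2(2/C)^t)$, with a constant independent of $C$. For large $C$, Chebyshev's inequality and a union bound over the finitely many patterns give the claim.
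\end{proof}

\subsection{Reducing the depth}
We now turn an instance $I$ of degree at most $d$ into a timed instance $U(I)$ with a bounded number of times. This construction is used only in the analysis. It exploits the fact that a bounded sequence has nearly equal averages on adjacent intervals of a random scale, which is known from prediction problems \cite{Drucker}.

The \emph{code} of an occurrence of $v$ in $e$ is $d$ minus the number of later constraints containing $v$. Codes lie in $[d]$ and increase strictly along the occurrences of $v$. Fix $L\ge r$. A time is a pair $(w,p)$, where $w\in[d]^L$ and $p=(p_1,\ldots,p_r)$ consists of distinct elements of $[L]$. Times are ordered lexicographically. Let $e=g(v_1,\ldots,v_r)$ have codes $c_1,\ldots,c_r$. For every time $(w,p)$ with $w_{p_i}=c_i$ for all $i$, the instance $U(I)$ contains the \emph{copy}
\[
g\big((v_1,w_{<p_1}),\ldots,(v_r,w_{<p_r})\big)\qquad\text{at time }(w,p),
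\]
where $w_{<j}$ denotes the first $j-1$ letters of $w$. Each constraint has exactly $d^{L-r}L!/(L-r)!$ copies.

Suppose that a copy of $e$ and a copy of a later constraint $e'$ share the variable $(v,u)$. Both words start with $u$ and continue with the codes of $v$ in $e$ and in $e'$, respectively. So the copy of $e$ has the smaller time. Different copies of one constraint have different times. Thus $U(I)$ is a timed instance, and
\begin{equation}\label{eq:monotone}
\text{an earlier neighbor of a copy of $e$ is a copy of $e$ or of an earlier neighbor of $e$.}
\end{equation}

\begin{lemma}\label{lem:value}
For all $d$ and $\eta>0$ there is an $L$ such that $\val(I)\le\val(U(I))\le\val(I)+\eta$ for all $I$ of degree at most $d$.
\end{lemma}
\begin{proof}
For the first inequality, give every $(v,u)$ the value of $v$. For the second, fix an assignment $y$ for $U(I)$ and let $w\in[d]^L$ be uniform. For $x\in\Sigma$ and $c\in[d]$ put
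\[
\mu_v(x)=\frac1L\sum_{j=1}^L\one[y(v,w_{<j})=x],\qquad
\nu_{v,c}(x)=\frac dL\sum_{j=1}^L\one[w_j=c]\,\one[y(v,w_{<j})=x].
\]
Variables that do not occur in $U(I)$ get arbitrary values. The terms $(d\,\one[w_j=c]-1)\one[y(v,w_{<j})=x]$ are martingale differences with second moment at most $d$. Hence $\E|\nu_{v,c}(x)-\mu_v(x)|\le\sqrt{d/L}$.

Let $\gamma=L^r(L-r)!/L!$. Payoffs are nonnegative, so we may add the tuples $p$ with repeated entries to the sum over the copies of $e$. The average payoff of these copies is then at most
\[
\gamma\,\E\sum_{x\in\Sigma^r}g(x)\prod_i\nu_{v_i,c_i}(x_i)\le
\gamma\left(\E\sum_{x\in\Sigma^r}g(x)\prod_i\mu_{v_i}(x_i)+\frac{r|\Sigma|^rd^r}{\sqrt L}\right).
\]
Here we replaced one factor at a time and used that all factors lie in $[0,d]$. For each $w$, the distributions $\mu_v$ define a random assignment for $I$, whose expected payoff is at most $\opt(I)$. Averaging over $e$ gives $\val(U(I))\le\gamma(\val(I)+r|\Sigma|^rd^r/\sqrt L)$. Finally, $\gamma\to1$ as $L\to\infty$.
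\end{proof}

The next lemma is the reason for counting codes from the end.

\begin{lemma}\label{lem:visible}
Fix $d$, $L$ and a timed pattern $P$ with at most $t$ sources. On instances $I$ of degree at most $d$, the count $\#_P(U(I))$ is a fixed linear combination of counts $\#_D(I)$, where each $D$ has at most $t$ sources and at most $(1+rd)|P|$ constraints.
\end{lemma}
\begin{proof}
Let $A\subseteq U(I)$ be isomorphic to $P$, and let $C\subseteq I$ be its \emph{projection}, the set of constraints with a copy in $A$. Then $C$ is connected and $|C|\le|P|$. If $e$ is a source of $C$, then by \eqref{eq:monotone} its earliest copy in $A$ is a source of $A$. So $C$ has at most $t$ sources. Call sub-instances with these three properties \emph{admissible}.

For admissible $C$, let $C^+$ be the set of constraints outside $C$ that have an earlier neighbor in $C$. For $X\subseteq C^+$, let $\varphi_C(X)$ count the sub-instances of $U(C\cup X)$ that are isomorphic to $P$ and have projection $C$. The occurrences in $C$ have the same codes in $C\cup C^+$ as in $I$. M\"obius inversion in $X$ therefore gives
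\[
\#_P(U(I))=\sum_C\varphi_C(C^+)=\sum_C\sum_{X\subseteq C^+}\nabla\varphi_C(X).
\]
Each $D=C\cup X$ is connected and has at most $(1+rd)|P|$ constraints. Its sources are among those of $C$. The sum of all terms with a given union $D$ is defined inside $D$, so it depends only on the isomorphism class of $D$.
\end{proof}

With boundedly many times there are only finitely many patterns with at most $t$ sources. This lets us upgrade approximate agreement to exact agreement.

\begin{lemma}\label{lem:exact}
For all $d,t$ and $\eta>0$ there are $k$ and $\delta>0$ with the following property. Let $I,J$ have length $m$ and degree at most $d$. Suppose that $|\#_P(I)-\#_P(J)|\le2\delta m$ for all patterns with at most $k$ constraints and at most $t$ sources. Then there are timed instances $I'\cong_tJ'$ with $|\val(I')-\val(I)|\le\eta$ and $|\val(J')-\val(J)|\le\eta$.
\end{lemma}
\begin{proof}
Take $L$ from Lemma \ref{lem:value} for $\eta/2$, and let $T$ be the number of times. In a timed pattern every constraint has at most $r(T-1)$ neighbors and is fewer than $T$ forward steps from a source. So a timed pattern with at most $t$ sources has at most $K=t(rT)^T$ constraints. Let $\mathcal P$ be the finite set of these patterns and put $k=(1+rd)K$.

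By Lemma \ref{lem:visible}, the integers $\Delta_P=\#_P(U(I))-\#_P(U(J))$, for $P\in\mathcal P$, are $O(\delta m)$ in absolute value. When $\mathcal P$ is sorted by size, the matrix $(\#_P(F))_{P,F\in\mathcal P}$ is triangular with unit diagonal. Hence there are integers $z_F=O(\delta m)$ with $\Delta_P=\sum_Fz_F\#_P(F)$ for all $P\in\mathcal P$. The constants do not depend on $\delta$.

Add $z_F$ disjoint copies of $F$ to $U(J)$ if $z_F>0$, and add $-z_F$ copies to $U(I)$ if $z_F<0$. The resulting instances satisfy $I'\cong_tJ'$. For small $\delta$ the additions change the values by at most $\eta/2$, by \eqref{eq:lipschitz}.
\end{proof}

\paragraph{Back to the algorithm:}
Put $\eta=\rho\eps/3$. Take $B,H,d$ from Lemma \ref{lem:degree} and then $k,\delta$ from Lemma \ref{lem:exact}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{An instance $I$ of length at most $n$}
\KwOut{An estimate of $\opt(I)$}
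Compute the estimates $\tilde\#_P$ of Lemma \ref{lem:sample} and the length $m=B|I|$\;
Call an instance $J$ of length $m$ and degree at most $d$ \emph{feasible} if $|\#_P(J)-\tilde\#_P|\le\delta m$ for all estimated patterns $P$\;
$V\gets$ the smallest value of a feasible instance, or $0$ if there is none\;
\Return $(V-\eta)|I|$\;
\caption{Forward sampling}
\label{algo}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{th:upper}]
The memory bound for Algorithm \ref{algo} is that of Lemma \ref{lem:sample}. With probability at least $4/5$ the conclusions of Lemmas \ref{lem:degree} and \ref{lem:sample} both hold. Then $R$ is feasible, so $V-\eta\le\val(R)-\eta\le\val(I)$. For any feasible $J$, Lemma \ref{lem:exact} applies to $R$ and $J$. By the definition of $\alpha_t$ it yields $\val(J)+\eta\ge\alpha_t(\val(R)-\eta)$. Therefore $V-\eta\ge\alpha_t\val(I)-3\eta\ge(\alpha_t-\eps)\val(I)$.
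\end{proof}

\begin{corollary}\label{cor:variables}
If the variables come from $[N]$, ratio $\alpha_t-\eps$ is possible with $O(N^{1-1/t}\log N\log n)$ bits.
\end{corollary}
\begin{proof}
For each $0\le i\le\lceil\log n\rceil$, keep every constraint with probability $2^{-i}$. Run Algorithm \ref{algo} on this sample with length bound $4CN$, and abandon the run if the bound is exceeded. At the end use the least $i$ with $2^{-i}|I|\le2CN$. If $i=0$ the sample is $I$. Otherwise its expected size is at least $CN$. For any $\eta>0$ and large $C$, Chernoff's bound and a union bound over $|\Sigma|^N$ assignments show that with probability at least $9/10$ the run survives and $2^i$ times the optimum of the sample is within $\eta|I|$ of $\opt(I)$. Rescale the estimate, subtract $\eta|I|$, and adjust the accuracies.
\end{proof}

\subsection{Lower bounds on constraint satisfaction}
We show that no algorithm beats forward sampling until it has enough memory to sample one more source.

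\begin{theorem}\label{th:lower}
Let $t\ge1$ and $\alpha>\alpha_t$. There are positive constants $\kappa$ and $\sigma_0<\alpha\sigma_1$ such that the following holds for all large $n$. There are two distributions on streams of length $n$ over the variables $[2rn]$, supported on instances of value at most $\sigma_0$ and at least $\sigma_1$, respectively, on which the acceptance probabilities of any one-pass algorithm with $\kappa n^{1-1/(t+1)}$ bits differ by at most $1/4$. In particular, ratio $\alpha$ requires $\Omega(n^{1-1/(t+1)})$ bits.
\end{theorem}

Put $b=t+1$. Definition \ref{def:alpha} and Lemma \ref{lem:exact} give timed instances $I\cong_tJ$ with $\val(J)<\alpha\val(I)$.

We may assume that the times within each component are distinct. To arrange this, let $m=|I|=|J|$ and replace each instance by $m!$ disjoint copies, one for each numbering of its constraints by $[m]$. Append the number of a constraint to its time as a less significant digit. This changes neither values nor sources. If a new timed pattern $P$ has distinct numbers and becomes $P^\circ$ when they are erased, then its count is $a_P(m-|P|)!$ times the old count of $P^\circ$. Here $a_P$ is the number of numberings that turn $P^\circ$ into $P$. So the equivalence is preserved.

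Let $\mathcal C$ be the finite set of timed patterns occurring in $I$ or $J$. For a sub-instance $A$, let $[A]\in\mathbb Z^{\mathcal C}$ count its components of each type. Every nonnegative vector $h\in\mathbb Z^{\mathcal C}$ describing at most $n$ constraints defines a random stream $\mathcal S(h)$, as follows. Take $h_F$ disjoint copies of each $F$ and name their variables by a uniform injection into $[rn]$. Sort the constraints by time, breaking ties by names. Pad the stream to length $n$ with isolated constraints, whose variables lie in $[2rn]\setminus[rn]$ and are determined by their position.

Fix an algorithm and its coins, and add a position counter to its memory. Let $s$ be the resulting number of bits. Write $\Phi(h)$ for the probability that it accepts $\mathcal S(h)$.

\begin{lemma}\label{lem:parity}
Let $F\in\mathcal C$ have at least $b$ sources and let $Q$ be even. Put $c=s+\lceil\log Q\rceil$ and assume $\lambda=(4c)^b/Q^{b-1}\le1/4$. Let $A_1,\ldots,A_Q$ be independent uniform sub-instances of $F$ of even size, and let $A'_1,\ldots,A'_Q$ be such sub-instances of odd size. For every nonnegative $h$ describing at most $n-Q|F|$ constraints,
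\[
\Big|\E\,\Phi\big(h+\textstyle\sum_i[A_i]\big)-\E\,\Phi\big(h+\sum_i[A'_i]\big)\Big|\le b/Q+\sqrt{5\lambda}.
\]
\end{lemma}
\begin{proof}
Choose sources $e_1,\ldots,e_b$ of $F$ with times $\tau_1<\cdots<\tau_b$. Since $F$ is connected, $e_b$ has a neighbor $e^*$, and its time exceeds $\tau_b$.

We generate both streams in the same way. Name the variables of $h$ and of $Q$ full copies of $F$ at random. For each $j$ this gives a list of $Q$ tuples of names for $e_j$. Reassign them by an independent uniform permutation $\pi_j$, so that copy $i$ uses tuple $\pi_j(i)$. The sources share no variables, so the naming remains a uniform injection. Draw independent uniform strings $x^1,\ldots,x^b\in\{0,1\}^Q$, and include $e_j$ in copy $i$ if $x^j_{\pi_j(i)}=1$. Include every other constraint except $e^*$ according to a fair coin. Finally, include $e^*$ or not so that the copy has the required parity. Condition on the initial names and on the fair coins. The strings $x^j$ and the permutations $\pi_j$ remain independent and uniform.

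Let $M_j$ be the memory after the constraints of time $\tau_j$. These constraints are determined by $x^j$. The constraints strictly between times $\tau_{j-1}$ and $\tau_j$, or before $\tau_1$ if $j=1$, contain no variable of a copy of $e_j,\ldots,e_b$, because these are sources. So they are determined by $\pi_1,\ldots,\pi_{j-1}$. Let $X_j\subseteq\{0,1\}^Q$ be the set of strings that lead from the actual memory before time $\tau_j$ to $M_j$. We obtain three facts.
\begin{enumerate}
\item The set $X_j$ is determined by $x^1,\ldots,x^j$ and $\pi_1,\ldots,\pi_{j-1}$.
\item Given $W=(\pi_1,\ldots,\pi_b,M_1,\ldots,M_b)$, the strings $x^j$ are independent and uniform on the sets $X_j$.
\item Call $X_j$ \emph{large} if $|X_j|\ge2^{Q-c}$. Each $X_j$ fails to be large with probability at most $2^{s-c}\le1/Q$.
\end{enumerate}

Define $z\in\{0,1\}^Q$ by $z_i=\bigoplus_jx^j_{\pi_j(i)}$. In the even case the answer of the algorithm is a function of $(W,z)$. In the odd case it is the same function of $(W,\bar z)$, where $\bar z$ is the complement of $z$. So it suffices to bound the expected total variation distance between $z$ and $\bar z$ given $W$.

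Let $f_j(S)$ be the average of $\chi_S$ over $X_j$. By the second fact, $\E[\chi_S(z)\mid W]=\prod_jf_j(\pi_j(S))$. Complementing $z$ changes this only for odd $|S|$. By the Cauchy--Schwarz inequality and Parseval's identity, the distance is at most
\[
\Big(\sum_{|S|\text{ odd}}\ \prod_{j=1}^bf_j(\pi_j(S))^2\Big)^{1/2}.
\]
Let $\omega_k$ be the maximum, over all $X\subseteq\{0,1\}^Q$ with $|X|\ge2^{Q-c}$, of the average of $(\E_{x\in X}\chi_S(x))^2$ over the sets $S$ of size $k$. We claim that for $|S|=k$
\[
\E\prod_{j=1}^b\one[X_j\text{ large}]\,f_j(\pi_j(S))^2\le\omega_k^b .
\]
Indeed, fix everything except $\pi_b$. By the first fact this fixes $X_b$ and the first $b-1$ factors, while $\pi_b(S)$ is a uniform set of size $k$. So the last factor has conditional expectation at most $\omega_k$. Remove it and repeat with $\pi_{b-1},\ldots,\pi_1$.

Since $Q$ is even, odd sets have size between $1$ and $Q-1$. By Jensen's inequality and the third fact, the expected distance is at most $b/Q+(\sum_{k=1}^{Q-1}\binom Qk\omega_k^b)^{1/2}$. Lemma \ref{lem:sum} in the appendix bounds the sum by $5\lambda$.
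\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
For $F\in\mathcal C$, let $V_F^{\rm even}$ and $V_F^{\rm odd}$ be the sums of $[A]$ over the sub-instances of $F$ of even and of odd size. The map $A\mapsto[A]$ is additive, so \eqref{eq:moebius} gives
\[
[I]-[J]=\sum_{F\in\mathcal C}\big(\#_F(I)-\#_F(J)\big)(-1)^{|F|}\big(V_F^{\rm even}-V_F^{\rm odd}\big).
\]
Only patterns with at least $b$ sources contribute. Listing the terms with multiplicity, we obtain
\begin{equation}\label{eq:stock}
[I]+V^-=[J]+V^+,\qquad V^\pm=\sum_{i=1}^{\ell}V_i^\pm,
\end{equation}
where each pair $\{V_i^+,V_i^-\}$ equals $\{V_F^{\rm even},V_F^{\rm odd}\}$ for some $F$ with at least $b$ sources.

Let $\Lambda$ be a large constant and put $q=\lfloor n/(\Lambda|I|+C)\rfloor$. Every instance below consists of $\Lambda q$ copies of $I$ or $J$ and at most $Cq$ further constraints, even if the full copies of $F$ in Lemma \ref{lem:parity} are counted. The constant $C$ is chosen to make this true and depends only on $I$ and $J$. Thus all streams are well defined.

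Define $\Psi(h)=\E\,\Phi(h+u)$, where $u$ is uniform in $\{0,\ldots,q-1\}^{\mathcal C}$. Shifting this box shows that $|\Psi(h)-\Psi(h')|\le\|h-h'\|_1/q$. Apply Lemma \ref{lem:parity} with $Q=2^{|F|-1}q$, and average over $u$. The sums $\sum_i[A_i]$ and $\sum_i[A'_i]$ have means $qV_F^{\rm even}$ and $qV_F^{\rm odd}$, and their expected $\ell_1$ distance from these means is $O(\sqrt q)$. Hence, for nonnegative $h$,
\[
|\Psi(h+qV_i^+)-\Psi(h+qV_i^-)|\le\xi,\qquad\text{where}\quad
\xi=O\Big(q^{-1/2}+\sqrt{(s+\log q)^b/q^{b-1}}\Big).
\]
Exchanging the $\ell$ terms one after another gives $|\Psi(h+qV^+)-\Psi(h+qV^-)|\le\ell\xi$.

For $0\le j\le\Lambda$ put
\[
h_j=jq[I]+(\Lambda-j)q[J]+qV^- .
\]
By \eqref{eq:stock}, for $j<\Lambda$ we have $h_{j+1}=jq[I]+(\Lambda-j)q[J]+qV^+$. So one exchange turns $q$ copies of $J$ into copies of $I$ and restores the spare components $qV^-$. It follows that $|\Psi(h_\Lambda)-\Psi(h_0)|\le\Lambda\ell\xi$.

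The two distributions are $\mathcal S(h_0+u)$ and $\mathcal S(h_\Lambda+u)$. Choose $\eta>0$ such that $\sigma_0=\val(J)+\eta$ and $\sigma_1=\val(I)-\eta$ satisfy $\sigma_0<\alpha\sigma_1$. Choose $\Lambda$ so that for large $n$ the $\Lambda q$ copies make up at least a $1-\eta$ fraction of the stream. Then \eqref{eq:lipschitz} gives the bounds on the values. Finally, $q=\Theta(n)$ and $s\le\kappa n^{1-1/b}+O(\log n)$. For small $\kappa$ and large $n$ we therefore have $\lambda\le1/4$ in each use of Lemma \ref{lem:parity}, and $\Lambda\ell\xi\le1/4$. This holds for every setting of the coins, and hence for randomized algorithms. An algorithm with ratio $\alpha$ would give a difference of at least $1/3$.
\end{proof}

\section{Infinite streams}\label{sec:infinite}
In the limit the loss $\eps$ disappears, and the thresholds themselves are attained. We use the method of \cite{HMS}: start more accurate summaries as the stream grows, and let them ignore a short prefix.

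\begin{theorem}\label{th:limitUpper}
For every $t\ge1$ there is a one-pass algorithm with limit ratio $\alpha_t$ that uses $O(n^{1-1/t}\log^2n)$ bits after $n$ constraints. Its guarantee holds with probability one.
\end{theorem}
\begin{proof}
Let $a(i)\le i/2$ be a nondecreasing unbounded sequence of nonnegative integers. Run $i$ starts after $2^{i-a(i)}$ constraints and ends after $2^{i+1}$. It executes Algorithm \ref{algo} with accuracy $2^{-a(i)}$ and length bound $2^{i+1}$. It is queried at the multiples of $2^{i-a(i)}$ in $[2^i,2^{i+1})$, and we always report the latest answer. With medians of $O(1+a(i)+\log i)$ independent repetitions, all queries of run $i$ succeed with probability at least $1-i^{-2}$.

By the Borel--Cantelli lemma, almost surely only finitely many runs fail. For $2^i\le n<2^{i+1}$ the reported answer ignores at most $2^{1-a(i)}n$ constraints. Since $\opt^{(n)}\ge\rho n$, the limit ratio is $\alpha_t$.

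A run that is active at time $n$ satisfies $i-a(i)\le\log n\le i+1$, and thus $i\le2\log n$. Put $a=a(\lfloor2\log n\rfloor)$. There are at most $a+2$ active runs, each with length bound at most $2^{a+1}n$. So the memory is at most $K(a)\,n^{1-1/t}\log n\log\log n$ for some function $K$. It remains to let $a(i)$ grow slowly enough.
\end{proof}

\subsection{Lower bounds on the limit ratio}
The definition allows the speed of convergence to depend on the stream. We therefore need a single infinite stream on which the algorithm fails.

\begin{theorem}\label{th:limitLower}
No one-pass algorithm with $o(n^{1-1/(t+1)})$ bits has a limit ratio $\alpha>\alpha_t$.
\end{theorem}
\begin{proof}
Take $\sigma_0,\sigma_1$ from Theorem \ref{th:lower} and fix $\sigma_0<\theta<\alpha\sigma_1$. Concatenate independent phases on fresh variables. The length $n_j$ of phase $j$ is at least $j$ times the total length of the earlier phases. A fair coin selects one of the two distributions of length $n_j$. Say that the algorithm \emph{errs} in phase $j$ if its estimate at the end of the phase is at least $\theta n_j$ in the case of low value, or below $\theta n_j$ in the case of high value.

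Condition on the earlier phases and on the coins of the algorithm. For large $j$, Theorem \ref{th:lower} shows that it errs with probability at least $3/8$. Hence it almost surely errs infinitely often. By Fubini's theorem this also holds for some fixed stream. At each error the ratio of estimate and optimum is at least $\theta/(\sigma_0+1/j)$ or at most $\theta/\sigma_1$. So the upper limit exceeds one, or the lower limit is less than $\alpha$.
\end{proof}

\subsection{Modifications for matchings}
Now let the instances be the edge sequences of simple bipartite graphs of degree at most $d$. Vertices play the role of variables, and $\opt$ is the matching size.

\begin{theorem}\label{th:matching}
For each fixed $d$, define $\alpha_t$ by Definition \ref{def:alpha} within this class. Then Theorems \ref{th:upper}, \ref{th:lower}, \ref{th:limitUpper} and \ref{th:limitLower} hold for the matching size, with $r=2$.
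\end{theorem}
\begin{proof}
The class is closed under subgraphs and disjoint unions. The matching size is additive, satisfies \eqref{eq:lipschitz}, and is at least $|I|/d$. No degree reduction is needed: we take $B=1$ and $R=I$, and a record lists all later neighbors of its edge.

We replace the construction of $U(I)$. Take the vertices $(v,i)$ with $i\in\mathbb Z/L\mathbb Z$. For each edge $uv$ with codes $c,c'$ and each $j\in[L]$, join $(u,j-c)$ to $(v,j-c')$. This is an $L$-fold cover of $I$, and it belongs to the class. Fractional matchings lift to the cover and descend from it by averaging. Both graphs are bipartite, so the cover has matching size $L\opt(I)$.

Delete the edges with $j\le d$, give the others the time $j$, and call the result $U(I)$. By \eqref{eq:lipschitz} its value is within $d/L$ of $\val(I)$, which replaces Lemma \ref{lem:value}. An edge with code $c$ at the vertex $(v,i)$, where $1\le i<L$, has time $i+c$. So $U(I)$ is timed and satisfies \eqref{eq:monotone}. The copies of an edge again depend only on its codes, and the proof of Lemma \ref{lem:visible} applies. In Lemma \ref{lem:exact} and Algorithm \ref{algo} we use only patterns and instances from the class. The remaining proofs use only the properties listed above.
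\end{proof}

\section{The steps of the staircase}\label{sec:steps}
We first determine when the limit ratio can be one.

\begin{lemma}\label{lem:one}
If an instance $F$ contains $t+1$ constraints on disjoint sets of variables, then $\alpha_t\le1-|\nabla\opt(F)|/(|F|2^{|F|})$. If $\nabla\opt(F)=0$ for all such $F$, then $\alpha_t=1$.
\end{lemma}
\begin{proof}
Move the $t+1$ constraints to the front, so that they are sources. Let $I$ and $J$ be the disjoint unions of all sub-instances of $F$ of even and of odd size. Each proper subset of $F$ has equally many even and odd supersets, so $I\equiv_tJ$. The two optima differ by $|\nabla\opt(F)|$ and are at most $|F|2^{|F|}$. This proves the first claim. Under the hypothesis of the second, $\nabla\opt$ is supported on patterns with at most $t$ sources. By \eqref{eq:moebius}, equivalent instances then have equal optima.
\end{proof}

Together with Theorems \ref{th:limitUpper} and \ref{th:limitLower} for $t=1$, this answers the question of \cite{HMS} for constraint satisfaction.

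\begin{corollary}
The optimum for $\Gamma$ has an asymptotically exact streaming algorithm if and only if $\sum_{A\subseteq F}(-1)^{|A|}\opt(A)=0$ for every instance $F$ containing two constraints without a common variable.
\end{corollary}

Next we show that none of the exponents can be dropped from our theorems.

\begin{theorem}\label{th:steps}
For every $t\ge1$ there is a finite family $\Gamma$ of arity $t+1$, with payoffs in $[0,1]$, such that $\alpha_t<\alpha_{t+1}$. Every ratio strictly between the two has space complexity $n^{1-1/(t+1)}$, up to a factor $O(\log n)$.
\end{theorem}
\begin{proof}
Let $b=t+1$, let $1/\eps$ be a large integer, and let $\Sigma$ consist of the multiples of $\eps$ in $[-1,1]$. In this proof hidden constants depend only on $b$. For each sign vector $\sigma\in\{-1,1\}^b$, the family contains
\[
g_\sigma(x)=\frac1{4b+3}\Big(4b+2-\sum_i(x_i-\sigma_i)^2+\eps\prod_ix_i\Big)\in\Big[\frac1{4b+3},\,1\Big].
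\]
In an instance $I$, let $D_v$ be the degree of $v$ and let $\beta_v$ be the average sign of its occurrences. Put $X(I)=\sum_vD_v(1-\beta_v^2)$ and $Y(I)=\sum_{e\in I}\prod_{v\in e}\beta_v$. Under an assignment $x$, the squares sum to $X(I)+\sum_vD_v(x_v-\beta_v)^2$. The products sum to $Y(I)$ up to an error of $\sum_vD_v|x_v-\beta_v|$. We use $\eps|z|-z^2\le\eps^2$ for an upper bound and round each $\beta_v$ to $\Sigma$ for a lower bound. This gives
\begin{equation}\label{eq:expansion}
(4b+3)\opt(I)=(4b+2)|I|-X(I)+\eps Y(I)+O(\eps^2|I|).
\end{equation}
Each term of $X$ depends only on the constraints at one variable, so $\nabla X(F)=0$ unless all constraints of $F$ share a variable. Likewise $\nabla Y(F)=0$ unless some constraint of $F$ is a neighbor of all others. In both cases $F$ is connected and has at most $b$ sources. Thus $X$ and $Y$ agree on $b$-equivalent instances, and $\alpha_b\ge1-O(\eps^2)$.

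Now let $F$ consist of a constraint $e$ on $v_1,\ldots,v_b$ with positive signs and of constraints $e_1,\ldots,e_b$ with negative signs. Here $e_i$ contains $v_i$ and otherwise only variables of its own. Then $\nabla X(F)=0$, and only the term of $e$ contributes to $\nabla Y(F)$. This term equals one on the sub-instance $\{e\}$ and zero on all others, so $|\nabla Y(F)|=1$. By \eqref{eq:expansion} and Lemma \ref{lem:one} we get $\alpha_t\le1-\Omega(\eps)$. For small $\eps$ this is less than $\alpha_b$. The last claim follows from Theorems \ref{th:upper} and \ref{th:lower}.
\end{proof}

The top of the staircase is identified by the two results on $\alpha_{\rm LP}$ quoted in the introduction. They are used nowhere else in our proofs.

\begin{corollary}
For every family of predicates, $\lim_{t\to\infty}\alpha_t=\alpha_{\rm LP}$. For the three binary Boolean predicates $[x=0]$, $[x=1]$ and $[x=y]$, the sequence $(\alpha_t)$ takes infinitely many values.
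\end{corollary}
\begin{proof}
Corollary \ref{cor:variables} and the lower bound of \cite{FMW} give $\alpha_t\le\alpha_{\rm LP}$. Theorem \ref{th:lower} and the algorithm of \cite{ABF} give $\alpha_t\ge\alpha_{\rm LP}-\eps$ for large $t$.

For the three predicates we have $\alpha_{\rm LP}=1$, since rounding all marginals at one uniform threshold loses nothing. Let $F$ be a chain of $2t+1$ equalities whose ends are required to be $0$ and $1$. All proper sub-instances are satisfiable and $F$ is not, so $\nabla\opt(F)=-1$. Lemma \ref{lem:one} gives $\alpha_t<1$ for every $t$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have characterized the best limit of the approximation ratio, at every memory exponent below one, for constraint satisfaction and for bipartite matchings of bounded degree. For these problems, the only use that a one-pass algorithm can make of a larger exponent is to sample configurations with more sources. This is why the trade-off is discrete.

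Several questions remain. We have not shown that the thresholds are computable, and we do not know $\alpha_2$ for directed cuts. Our upper and lower bounds differ by logarithmic factors. Finally, the proof of Lemma \ref{lem:parity} needs each source to be read before anything that touches it. It would be interesting to know whether a similar staircase exists for every fixed number of passes.

\section{Appendix}
The following estimate is the usual calculation for hidden hypermatchings \cite{GKKRW,VY}. The numbers $\omega_k$ are defined in the proof of Lemma \ref{lem:parity}.

\begin{lemma}\label{lem:sum}
Let $b,Q\ge2$ and $c\ge\log Q$ be integers with $\lambda=(4c)^b/Q^{b-1}\le1/4$. Then $\sum_{k=1}^{Q-1}\binom Qk\omega_k^b\le5\lambda$.
\end{lemma}
\begin{proof}
Let $X$ have density $a\ge2^{-c}$ and put $j=\min(k,Q-k)$. Suppose first that $j\le c$. Apply Theorem \ref{th:KKL} with $\theta=j/c$ to the indicator of $X$ if $j=k$, and to its product with $\chi_{[Q]}$ otherwise. Dividing by $a^2$ gives
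\[
\sum_{|S|=k}\big(\E_{x\in X}\chi_S(x)\big)^2\le\theta^{-j}a^{-2\theta}\le(4c/j)^j .
\]
Since $\binom Qk\ge(Q/j)^j$, we get $\binom Qk\omega_k^b\le(4c/j)^{jb}(j/Q)^{j(b-1)}\le\lambda^j$.

If $j>c$, Parseval's identity gives $\binom Qk\omega_k\le2^c$, and $\binom Qk\ge(Q/c)^c$. So $\binom Qk\omega_k^b\le2^{cb}(c/Q)^{c(b-1)}\le\lambda^c$. Altogether the sum is at most
\[
2\sum_{j\ge1}\lambda^j+Q\lambda^c\le\frac{8\lambda}3+\frac{4\lambda}Q\le5\lambda .\qedhere
\]
\end{proof}

\end{document}
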